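# A short proof of the tight bound on Pauli channel learning without entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entanglement with an ancilla gives an exponential saving in the characterization of Pauli noise. Chen, Oh, Zhou, Huang, and Jiang proved that, without it, estimating each eigenvalue of an $n$-qubit Pauli channel to error $\varepsilon\le1/6$ takes $\Omega(2^n/\varepsilon^2)$ rounds of measurement, even with channel concatenation, mid-circuit measurements, and feedforward. In this work, we give a half-page proof of their theorem in the same model. It uses Pinsker's inequality, a quadratic bound on the logarithm, and the orthogonality of Pauli operators. It requires no analysis of how the state evolves between measurements. The argument also improves the constant, extends to every $\varepsilon<1$, and gives the optimal dependence on the failure probability.

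---

Learning from quantum experiments is one of the few settings in which exponential quantum advantages can be proved unconditionally [1–3]. Each such advantage rests on a lower bound against all experiments that lack a given resource. These bounds are especially delicate for channels. The output of one query can be processed and fed into the next, so the input states themselves depend on the unknown channel.

Pauli channels are a central example, since randomized compiling brings hardware noise into this form [4]. With an entangled ancilla, $O(1/\varepsilon^2)$ queries produce data from which any given eigenvalue can be estimated to error $\varepsilon$ [5]. Without one, $O(2^n/\varepsilon^2)$ measurements suffice [5,6]. Chen, Oh, Zhou, Huang, and Jiang [7] proved a matching lower bound for all entanglement-free schemes, using a recurrence for the mid-circuit states and an induction on their Pauli moments. Independently, Chen and Gong [8] obtained the same scaling for the narrower class of ancilla-free concatenating schemes, using likelihood-ratio martingales.

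In this work, we show that the mid-circuit states need not be tracked. We bound the relative entropy of the measurement record, taking the expectation under the completely depolarizing channel. The input to a query is fixed before the next outcome is drawn. Its first-order contribution therefore averages to zero, however it depends on the channel. At second order, it is enough that a Pauli expectation value lies in $[-1,1]$.

## I. Setup

We use the model of Ref. [7]. Let $\Lambda$ be an unknown channel on a system of dimension $d=2^n$. A *classical-memory-assisted scheme* draws a random label $o_0$ and prepares a state depending on it. For $t=1,\dots,T$, it applies $\Lambda$ followed by a quantum instrument $\{\mathcal C^{\boldsymbol o_{<t}}_{o_t}\}_{o_t}$, that is, a discrete family of completely positive maps whose sum preserves trace. The instrument may depend on the history $\boldsymbol o_{<t}=(o_0,\dots,o_{t-1})$. Its outcome $o_t$ is recorded, and its output state enters the next query. The last output state is discarded. All estimates are computed from the same record $\boldsymbol o=(o_0,\dots,o_T)$, with any private randomness included in $o_0$.

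The *effect* observed at step $t$ is the operator $E_t\ge0$ defined by

$$
\operatorname{Tr}(E_t\rho)=\operatorname{Tr}\mathcal C^{\boldsymbol o_{<t}}_{o_t}(\rho)\qquad\text{for all }\rho .
$$

For a given scheme, $E_t$ is a function of $\boldsymbol o_{\le t}$ alone. An instrument is *trivial* if each of its maps is proportional to a channel, in which case $E_t\propto I$. The scheme makes *$N$ rounds of measurement* if every record involves at most $N$ nontrivial instruments. The number of queries $T$ may be arbitrarily larger than $N$.

A *separable scheme* may also use an ancilla of any size, provided that its initial state, processing channels, and final measurement are separable between system and ancilla. This adds no power.

**Proposition 1** (Ref. [7]). *For every separable scheme, there is a classical-memory-assisted scheme with the same number of queries that reproduces its outcome distribution for all $\Lambda$.*

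For completeness, Sec. S1 of the Supplemental Materials (SM) contains the short proof. Both kinds of scheme are called *entanglement-free*. As in Ref. [7], rounds of measurement are counted in the classical-memory-assisted description. A lower bound on $N$ then also bounds the number of queries of any separable scheme.

## II. Bounds on Pauli channel learning

Let $P_0=I,P_1,\dots,P_{d^2-1}$ be the $n$-qubit Pauli operators, so that $\operatorname{Tr}(P_aP_b)=d\,\delta_{ab}$. A Pauli channel is a map

$$
\Lambda(\rho)=\sum_b p_bP_b\rho P_b=\frac1d\sum_a\lambda_a\operatorname{Tr}(P_a\rho)P_a ,
$$

where $p$ is a probability distribution. The error rates and eigenvalues are related by $p_b=d^{-2}\sum_a\pm\lambda_a$, with a plus sign exactly when $P_a$ and $P_b$ commute. The following is the main theorem of Ref. [7], with a better constant.

**Theorem 2.** *Let $0<\varepsilon\le1/6$. Suppose an entanglement-free scheme makes $N$ rounds of measurement and, for every $n$-qubit Pauli channel and each $a$, satisfies $|\widehat\lambda_a-\lambda_a|\le\varepsilon$ with probability at least $2/3$. Then*

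$$
N\ge\frac{2}{81}\,\frac{2^n+1}{\varepsilon^2}.
$$

Each estimate is only required to succeed individually. The constant $2/81\approx0.025$ replaces the value $0.005$ obtained in Ref. [7] for this range of $\varepsilon$.

The only result we quote is Pinsker's inequality [9]: for any distributions $q,q'$ and any event $A$,

$$
D(q\|q'):=\mathbb E_{q}\ln\frac{q}{q'}\ \ge\ 2\,\big(q(A)-q'(A)\big)^2 .
$$

We also use

$$
-\ln(1+x)\le -x+x^2\qquad(x\ge-1/2).\tag{1}
$$

This holds because $\ln(1+x)-x+x^2$ vanishes at $0$, and its derivative $x(1+2x)/(1+x)$ has the sign of $x$ for $x>-1/2$.

**Proof of Theorem 2.** For $a\ne0$, consider

$$
\Lambda_0(\rho)=\frac{\operatorname{Tr}(\rho)I}{d},\qquad
\Lambda_a(\rho)=\frac{\operatorname{Tr}(\rho)I+3\varepsilon\operatorname{Tr}(P_a\rho)P_a}{d}.
$$

These are Pauli channels, with error rates $1/d^2$ and $(1\pm3\varepsilon)/d^2$. Let $q_0$ and $q_a$ be the corresponding distributions of the record, and write $\mathbb E_0$ for expectation under $q_0$.

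*Each divergence is large.* The event $|\widehat\lambda_a|\le\varepsilon$ has probability at least $2/3$ under $q_0$ and at most $1/3$ under $q_a$. By Pinsker's inequality,

$$
D(q_0\|q_a)\ge 2/9 .\tag{2}
$$

*Each divergence is controlled by the effects.* Discard outcomes with $E_t=0$, which never occur, and put $e_{a,t}=\operatorname{Tr}(P_aE_t)/\operatorname{Tr}E_t\in[-1,1]$. Let $\rho_{a,t}$ be the normalized input to query $t$ when the channel is $\Lambda_a$ and the history is $\boldsymbol o_{<t}$. Born's rule gives

$$
\frac{q_a(o_t|\boldsymbol o_{<t})}{q_0(o_t|\boldsymbol o_{<t})}
=\frac{\operatorname{Tr}[E_t\Lambda_a(\rho_{a,t})]}{\operatorname{Tr}(E_t)/d}
=1+x_{a,t},\qquad
x_{a,t}:=3\varepsilon\operatorname{Tr}(P_a\rho_{a,t})\,e_{a,t}.\tag{3}
$$

Here $|x_{a,t}|\le3\varepsilon|e_{a,t}|\le1/2$. In particular, the same histories are possible under both channels, so the conditioning is well defined. Both conditional distributions in Eq. (3) sum to one over $o_t$, and hence $\mathbb E_0[x_{a,t}|\boldsymbol o_{<t}]=0$. The distribution of $o_0$ does not depend on the channel, so $q_a/q_0=\prod_t(1+x_{a,t})$. By Eq. (1),

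$$
D(q_0\|q_a)=-\mathbb E_0\sum_{t=1}^T\ln(1+x_{a,t})
\le\mathbb E_0\sum_{t=1}^Tx_{a,t}^2
\le9\varepsilon^2\,\mathbb E_0\sum_{t=1}^Te_{a,t}^2 .\tag{4}
$$

*The sum of the divergences is small.* Pauli orthogonality and $E_t\ge0$ give

$$
\sum_{a\ne0}e_{a,t}^2=\frac{d\operatorname{Tr}(E_t^2)}{(\operatorname{Tr}E_t)^2}-1\le d-1 .
$$

This sum is zero at a trivial step, where $E_t\propto I$. Thus, on every record,

$$
\sum_{a\ne0}\sum_{t=1}^Te_{a,t}^2\le(d-1)N.\tag{5}
$$

Summing Eqs. (2) and (4) over $a\neq0$ now gives $\frac29(d^2-1)\le9\varepsilon^2(d-1)N$, which is the claim. ∎

The proof uses $N$ only inside $\mathbb E_0$, so it also bounds the *expected* number of measurements made on the completely depolarizing channel. SM Sec. S2 extends the theorem to all $\varepsilon<1$ and to failure probability $\delta$. Those extensions are not needed for Theorem 2.

## III. Bounds on learning identifiable parameters

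When state preparation and measurement are noisy, some eigenvalues of a gate's noise channel can be identified only through products [10]. Reference [7] therefore also treats a coarser task. Given a partition of the nonidentity Pauli operators into blocks $B$, one estimates the signed geometric means

$$
\lambda_B=\operatorname{sgn}\Big(\prod_{b\in B}\lambda_b\Big)\prod_{b\in B}|\lambda_b|^{1/|B|}.
$$

Our argument recovers that bound as well.

**Theorem 3.** *Let every block have at most $C$ elements, and let $0<\varepsilon\le1/(6C)$. Suppose an entanglement-free scheme makes $N$ rounds of measurement and, for every Pauli channel and each block $B$, estimates $\lambda_B$ to error $\varepsilon$ with probability at least $2/3$. Then*

$$
N\ge\frac2{81}\,\frac{2^n+1}{C^2\varepsilon^2}.
$$

The proof perturbs a whole block at a time and adds one application of the Cauchy–Schwarz inequality. It appears in SM Sec. S3.

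## IV. Discussion

The simplification comes from how the first-order term is removed. Reference [7] gives the perturbed eigenvalue a random sign, $\pm\theta$, and pairs the two likelihood ratios. Each step then contributes

$$
(1+\theta\mu_+e)(1-\theta\mu_-e)=1+\theta(\mu_+-\mu_-)e-\theta^2\mu_+\mu_-e^2,
$$

where $e=e_{a,t}$ and $\mu_\pm$ is the expectation of $P_a$ in the input state under each sign. With concatenation, $\mu_+$ and $\mu_-$ can differ. Controlling that difference is what requires the nonlinear recurrence, the estimates on Pauli transfer matrices, and the induction. In Eq. (4), the linear term cancels on averaging over the current outcome. These three steps disappear, along with the random sign.

The closest alternative proof is that of Chen and Gong [8]. The identity $\mathbb E_0[x_{a,t}|\boldsymbol o_{<t}]=0$ is the martingale property behind their probabilistic analysis of the likelihood ratio. Here it enters a single expectation, so no tail estimate or exceptional set of records is needed, and mid-circuit measurements are covered. Later work treats restricted ancillas [11] and bound entanglement [12], with the $\varepsilon^{-2}$ bounds proved for schemes that measure after every query. Kwon, Lie, and Jiang [13] explain the exponential cost through Fisher information. Their analysis concerns maximum-likelihood estimation from independent repetitions of a fixed protocol in the small-error regime.

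The individual ingredients of our proof are known. The channels with one perturbed eigenvalue come from Refs. [5,7], and the Pauli second-moment estimate is used in Refs. [1,2,7]. Computing every relative entropy under one null distribution and summing over alternatives is the method of the bandit lower bound of Auer, Cesa-Bianchi, Freund, and Schapire [14]. Relative-entropy arguments have been applied to adaptive testing of quantum states [15], channels [16], and Hamiltonians [17]. Fawzi, Oufkir, and Stilck França [18] combine a quadratic bound on the logarithm with cancellation by normalization in their study of Pauli error rates. Our contribution is the observation that this method tolerates an arbitrary dependence of the input states on the unknown channel, and therefore proves the full theorem of Ref. [7] directly.

The absence of entanglement enters through Eq. (3). Given the record so far, the output of $\Lambda_a$ is the learner's entire quantum state, and it differs from $I/d$ by a small multiple of $P_a$. A quantum ancilla can carry information past the channel, and with concatenation even a small one can reduce the number of measurements exponentially [8]. It would be interesting to find an equally direct argument for the number of queries in that setting.

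## References

[1] H.-Y. Huang, R. Kueng, and J. Preskill, Information-theoretic bounds on quantum advantage in machine learning, Phys. Rev. Lett. **126**, 190505 (2021).

[2] S. Chen, J. Cotler, H.-Y. Huang, and J. Li, Exponential separations between learning with and without quantum memory, FOCS 2021, pp. 574–585.

[3] H.-Y. Huang *et al.*, Quantum advantage in learning from experiments, Science **376**, 1182 (2022).

[4] J. J. Wallman and J. Emerson, Noise tailoring for scalable quantum computation via randomized compiling, Phys. Rev. A **94**, 052325 (2016).

[5] S. Chen, S. Zhou, A. Seif, and L. Jiang, Quantum advantages for Pauli channel estimation, Phys. Rev. A **105**, 032435 (2022).

[6] S. T. Flammia and J. J. Wallman, Efficient estimation of Pauli channels, ACM Trans. Quantum Comput. **1**, 3 (2020).

[7] S. Chen, C. Oh, S. Zhou, H.-Y. Huang, and L. Jiang, Tight bounds on Pauli channel learning without entanglement, Phys. Rev. Lett. **132**, 180805 (2024), arXiv:2309.13461.

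[8] S. Chen and W. Gong, Efficient Pauli channel estimation with logarithmic quantum memory, PRX Quantum **6**, 020323 (2025), arXiv:2309.14326.

[9] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006), Lemma 11.6.1.

[10] S. Chen, Y. Liu, M. Otten, A. Seif, B. Fefferman, and L. Jiang, The learnability of Pauli noise, Nat. Commun. **14**, 52 (2023).

[11] M. Kim and C. Oh, On the fundamental resource for exponential advantage in quantum channel learning, Nat. Commun. **17**, 1822 (2026), arXiv:2507.11089.

[12] H. Kang, S. Jeon, and C. Oh, Bound entanglement is insufficient for an exponential quantum learning advantage, arXiv:2607.19017.

[13] H. Kwon, S. H. Lie, and L. Jiang, Universal sample complexity bounds in quantum learning theory via Fisher information matrix, arXiv:2602.21510.

[14] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, The nonstochastic multiarmed bandit problem, SIAM J. Comput. **32**, 48 (2002).

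[15] S. Bubeck, S. Chen, and J. Li, Entanglement is necessary for optimal quantum property testing, FOCS 2020, pp. 692–703.

[16] O. Fawzi, N. Flammarion, A. Garivier, and A. Oufkir, Quantum channel certification with incoherent strategies, arXiv:2303.01188.

[17] A. Bluhm, M. C. Caro, and A. Oufkir, Hamiltonian property testing, arXiv:2403.02968.

[18] O. Fawzi, A. Oufkir, and D. Stilck França, Lower bounds on learning Pauli channels with individual measurements, arXiv:2301.09192.

---

# Supplemental Materials

## S1. Models for learning without entanglement

A separable scheme has an initial state, processing channels, and final POVM elements of the respective forms

$$
\sum_jw_j\,\alpha_j\otimes\rho_j,\qquad
\sum_j\mathcal A_{t,j}\otimes\mathcal B_{t,j},\qquad
\sum_jM_{k,j}\otimes F_{k,j}.
$$

The first tensor factor is the ancilla. Here $w$ is a probability distribution, $\alpha_j,\rho_j$ are states, $\mathcal A_{t,j},\mathcal B_{t,j}$ are completely positive, and $M_{k,j},F_{k,j}\ge0$.

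**Proof of Proposition 1.** Following Ref. [7], we record the summation indices. Each history $h$ of indices will determine an ancilla state $\alpha_h$ that does not depend on $\Lambda$. To begin, draw $j$ with probability $w_j$, prepare $\rho_j$, and set $h=j$. After query $t<T$, define

$$
c_j=\operatorname{Tr}\mathcal A_{t,j}(\alpha_h),\qquad
\mathcal C^h_j=c_j\mathcal B_{t,j},\qquad
\alpha_{hj}=\mathcal A_{t,j}(\alpha_h)/c_j,
$$

omitting indices with $c_j=0$. For every system state $\rho$,

$$
\sum_j(\mathcal A_{t,j}\otimes\mathcal B_{t,j})(\alpha_h\otimes\rho)=\sum_j\alpha_{hj}\otimes\mathcal C^h_j(\rho).
$$

Taking traces shows that $\{\mathcal C_j^h\}_j$ is an instrument, and the simulating scheme applies it. By the same identity and induction, the joint state of the separable scheme is always $\sum_h\alpha_h\otimes\tilde\rho_h$, where $\tilde\rho_h$ is the unnormalized state of the simulating scheme on history $h$. After query $T$, measure the POVM $\{\operatorname{Tr}(M_{k,j}\alpha_h)F_{k,j}\}_{k,j}$ and report $k$. This reproduces the original outcome distribution. ∎

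## S2. Bounds for arbitrary precision and confidence

**Theorem S1.** *Let $0<\varepsilon<1$ and $0<\delta<1/2$. Suppose an entanglement-free scheme makes $N$ rounds of measurement and estimates each eigenvalue of every Pauli channel to error $\varepsilon$ with probability at least $1-\delta$. Then*

$$
N\ge(1-\varepsilon)\,\frac{2^n+1}{\varepsilon^2}\,\ln\frac1{4\delta(1-\delta)}.\tag{S1}
$$

*If $\delta\le1/3$, then also*

$$
N\ge\frac{2^n+1}{81\,\varepsilon^2}.\tag{S2}
$$

At $\varepsilon=0.1$ and $\delta=1/3$, Eq. (S1) has constant $0.106$, compared with $0.01$ in Ref. [7]. The stabilizer-covering protocol [5,6] uses $2^n+1$ settings, and by Hoeffding's inequality $\lceil2\varepsilon^{-2}\ln(2/\delta)\rceil$ repetitions of each suffice. Equation (S1) is therefore optimal within a factor $2+o(1)$ as $\varepsilon,\delta\to0$. Equation (S2) keeps a uniform constant as $\varepsilon\to1$, a regime treated in Ref. [8] for ancilla-free concatenating schemes.

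**Proof.** By Eq. (5), some $a\ne0$ satisfies $\mathbb E_0\sum_te_{a,t}^2\le N/(d+1)$. Fix this $a$ and a number $\theta\in(\varepsilon,1)$. Replace $3\varepsilon$ by $\pm\theta$ in $\Lambda_a$, and call the resulting record distributions $q_\pm$. As in Eq. (3), $q_\pm/q_0=\prod_t(1+x_t^\pm)$, where

$$
|x_t^\pm|\le\theta,\qquad
\mathbb E_0[x_t^\pm|\boldsymbol o_{<t}]=0,\qquad
\mathbb E_0\sum_t(x_t^\pm)^2\le v:=\frac{\theta^2N}{d+1}.
$$

The error probabilities $\alpha=q_+(\widehat\lambda_a\le0)$ and $\beta=q_-(\widehat\lambda_a>0)$ are both at most $\delta$.

For Eq. (S1), use $\ln(1+x)\ge x-x^2/[2(1-\theta)]$ for $x\ge-\theta$. This holds because the difference of the two sides vanishes at $0$ and has derivative $x[(1-\theta)^{-1}-(1+x)^{-1}]$. Hence $D(q_0\|q_\pm)\le v/[2(1-\theta)]$, and Jensen's inequality gives

$$
\sum_{\boldsymbol o}\sqrt{q_+q_-}
=\mathbb E_0\exp\Big(\tfrac12\ln\frac{q_+}{q_0}+\tfrac12\ln\frac{q_-}{q_0}\Big)
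\ge e^{-v/[2(1-\theta)]}.
$$

On the other hand, splitting the sum according to whether $\widehat\lambda_a>0$ and applying Cauchy–Schwarz twice gives

$$
\sum_{\boldsymbol o}\sqrt{q_+q_-}
\le\sqrt{\alpha(1-\beta)}+\sqrt{\beta(1-\alpha)}
\le\sqrt{(\alpha+\beta)(2-\alpha-\beta)}
\le\sqrt{4\delta(1-\delta)}.
$$

Comparing the two bounds and letting $\theta\downarrow\varepsilon$ proves Eq. (S1).

For Eq. (S2), fix either sign and write $L=\prod_t(1+x_t)$. On every record,

$$
\max(1-L,0)\le\Big|\sum_tx_t\Big|+4\sum_tx_t^2 .
$$

Indeed, if some $x_t<-1/2$, the right side exceeds $1$. Otherwise, Eq. (1) gives $1-L\le-\ln L\le-\sum_tx_t+\sum_tx_t^2$.

The $x_t$ have zero conditional means, so $\mathbb E_0(\sum_tx_t)^2=\mathbb E_0\sum_tx_t^2\le v$. The total variation distance therefore satisfies

$$
\operatorname{TVD}(q_0,q_\pm)=\mathbb E_0\max(1-L,0)\le\sqrt v+4v .
$$

Since $\operatorname{TVD}(q_+,q_-)\ge1-\alpha-\beta\ge1/3$, the triangle inequality gives $\sqrt v+4v\ge1/6$. This forces $v>1/81$. Letting $\theta\downarrow\varepsilon$ proves Eq. (S2). ∎

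## S3. Bounds on learning identifiable Pauli noise

**Proof of Theorem 3.** For each block $B$, define

$$
\Lambda_B(\rho)=\Lambda_0(\rho)+\frac{3\varepsilon}{d}\sum_{b\in B}\operatorname{Tr}(P_b\rho)P_b .
$$

This map preserves trace and has error rates at least $(1-3\varepsilon C)/d^2>0$, so it is a Pauli channel. Let $q_B$ be its record distribution. The parameter $\lambda_B$ equals $3\varepsilon$ for $\Lambda_B$ and $0$ for $\Lambda_0$. As in Eq. (2), $D(q_0\|q_B)\ge2/9$.

Let $\rho_{B,t}$ be the conditional input to query $t$ under $\Lambda_B$. The conditional likelihood ratio is $1+x_{B,t}$, with

$$
x_{B,t}=3\varepsilon\sum_{b\in B}\operatorname{Tr}(P_b\rho_{B,t})\,e_{b,t}.
$$

We have $|x_{B,t}|\le3\varepsilon C\le1/2$, and normalization gives $\mathbb E_0x_{B,t}=0$. By Eq. (1) and Cauchy–Schwarz,

$$
\frac29\le D(q_0\|q_B)\le\mathbb E_0\sum_tx_{B,t}^2\le9\varepsilon^2C\,\mathbb E_0\sum_t\sum_{b\in B}e_{b,t}^2 .
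$$

There are at least $(d^2-1)/C$ blocks. Summing over them and using Eq. (5) gives

$$
\frac{2(d^2-1)}{9C}\le9\varepsilon^2C(d-1)N,
$$

which is the stated bound. ∎
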